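# How Many Prior Studies Is an Archive Worth? Minimax Design Regret Under Partial Reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes design learns a prior over subgroup effects from earlier studies, but many studies report only a few linear combinations of those effects. We determine what such an archive is worth. We assume a fixed number $d$ of strata, Gaussian reports of bounded precision, and a prior supported on a known ball. We define an effective number of studies, $n_{\rm eff}$, that depends only on what each study reports and how precisely. If the new experiment informs stratum-by-stratum adoption and no feasible design dominates the others, minimax design regret is $n_{\rm eff}^{-1/2+o(1)}$ for every pattern of reporting. We apply this result to $n$ studies that each report one average treatment effect. When their stratum shares are drawn from a density, regret is $n^{-1/2+o(1)}$. When the shares are analytic functions of $r<d-1$ bounded population characteristics, no rule attains any polynomial rate. For almost every multinomial logit family with continuously distributed characteristics, the rate is then $\exp\{-(\log n)^{r/(d-1)+o(1)}\}$, and for $r=1$ we find the leading constant in the exponent.

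## 1 Introduction

A researcher planning a stratified trial would like to know how subgroup effects vary jointly across settings. Published studies seldom show this directly. One reports an average treatment effect (ATE), another reports two subgroups out of four, and a third reports interaction coefficients. How well can the new trial be designed from such an archive?

You (2026) proposes estimating the cross-study distribution $G$ and optimizing the design under the estimate. When all $n$ studies report the full effect vector, that paper bounds the regret of the nonparametric empirical Bayes (EB) design by $n^{-1/2}$ times a logarithmic factor, under a high-level accuracy condition. Its December 2026 revision obtains $n^{-1/2+\epsilon}$ for priors with bounded support. The paper also extends its estimators to partial reports, which both of its applications use, and the revision gives conditions under which such reports determine a Gaussian prior at the parametric rate. We ask how far the nonparametric guarantee can be extended.

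The answer depends on one number. For each order $k$, the archive has an information matrix for the $k$th moments of $G$. Let $\lambda_k$ be its smallest eigenvalue, and set

$$n_{\rm eff}=\min_{k\ge1}\{\lambda_k+k!\}.$$

Section 4 shows that, for bounded effects and bounded report precision, a plug-in EB design has regret at most $n_{\rm eff}^{-1/2+o(1)}$. Our main result is the matching lower bound. It holds for the policy-choice objective of You (2026), for every archive, and for every compact class of stratified designs without a dominant member. The nonparametric maximum likelihood estimator (NPMLE) attains the same rate up to a power of $\log n$.

Section 5 evaluates $n_{\rm eff}$ in common reporting regimes. Among subgroup tables, only the complete ones affect the exponent. In contrast, studies that report a single ATE deliver the same exponent as complete tables if their stratum shares have a density. If the shares instead depend analytically on too few population characteristics, regret falls more slowly than every power of $n$, even when $G$ is identified. With three strata and shares proportional to $(e^z,e^{\sqrt2z},1)$, for $z$ uniform on $[-1,1]$, minimax regret is

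$$\exp\Big\{-(1+o_p(1))\sqrt{\tfrac18\log n\,\log\log n}\Big\}.$$

Our analysis draws on three literatures. First, ATE-only reporting is a random-coefficients regression (Beran and Hall, 1992; Hoderlein, Klemelä and Mammen, 2010). Cuesta-Albertos, Fraiman and Ransford (2007) show that, under moment conditions, projections determine a distribution unless their directions lie on an algebraic hypersurface. Gaillac and Gautier (2022) derive minimax rates for the coefficient density when regressors have limited variation. We allow arbitrary reporting matrices, including lower-dimensional sets of directions, and measure error by the quality of the chosen experiment.

Second, we use tools for Gaussian mixtures. Comparing mixtures through their moments, and projecting moment estimates onto the moment space, follow Wu and Yang (2020) and Bandeira, Niles-Weed and Rigollet (2020). Our NPMLE bound adapts the covering argument of Ghosal and van der Vaart (2001) and Zhang (2009). Soloff, Guntuboyina and Sen (2025) and Chen and Wu (2026) give EB estimation guarantees when every coordinate is observed.

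Third, the lower bound uses perturbations that are nearly invisible in given projections, a device from tomography (Smith, Solmon and Wagner, 1977). The main new step is to make any such perturbation change the optimal design. For this we exploit the nonconcavity of the value of information (Radner and Stiglitz, 1984). Section 5 uses auxiliary polynomials in the manner of Bombieri and Pila (1989). Our eigenvalue estimate for one-index logit shares is a version of the bounds for polynomials on exponential curves due to Coman and Poletsky (2010) and Kadyrov and Lawrence (2016).

Section 2 states the model and Section 3 defines the estimators. Sections 4 and 5 contain the results, and Section 6 concludes. Proofs are in the Appendix. Numbered references to You (2026) are to the February version.

## 2 General Setup

**Prior studies.** Fix $d\ge2$. Study $i$ has stratum effects $\theta_i\in\mathbb R^d$, drawn independently from $G$, and reports

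$$\hat\psi_i\mid\theta_i\sim\mathcal N(R_i\theta_i,\Sigma_i),\qquad i=1,\dots,n,$$

independently across studies. The matrix $R_i$ has at most $d$ rows and $\Sigma_i\succ0$. Both are known, and we condition on them. Write $P_i=R_i'\Sigma_i^{-1}R_i$.

**Assumption 1 (Bounded effects and precision).** For known $b>0$, $G$ belongs to the class $\mathcal G$ of distributions on $\Theta=\{\|\theta\|\le b\}$. For some finite $\bar P$, $P_i\preceq\bar PI_d$ for all $i$.

**The new experiment.** We identify a design with its vector of stratum precisions $\eta$, which lies in a compact set $\mathcal H\subset(0,\infty)^d$. The experiment yields

$$Y\mid\theta\sim\mathcal N\big(\theta,\operatorname{diag}(1/\eta_1,\dots,1/\eta_d)\big),$$

with density $f_\eta(y\mid\theta)$. This covers propensity-score designs with overlap, sample allocations bounded away from zero, and finite menus. The value of $\eta$ under a prior $Q$ is

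$$U_Q(\eta)=\int\sup_a\int W(a,\theta)f_\eta(y\mid\theta)\,Q(d\theta)\,dy.$$

**Assumption 2 (Welfare affine in the state).** $W(a,\theta)=w_1(a)+w_2(a)'\theta$ for bounded functions $w_1,w_2$.

A term depending only on $\theta$ does not affect regret. Assumption 2 therefore covers quadratic-loss estimation, where actions can be restricted to a bounded set, as well as ranking and adoption.

**Minimax regret.** A design rule $\hat\eta$ is any function of the reports, possibly randomized. Define

$$\operatorname{Reg}_G(\eta)=\max_{\mathcal H}U_G-U_G(\eta),\qquad \mathcal R_n=\inf_{\hat\eta}\sup_{G\in\mathcal G}\mathbb E_G\operatorname{Reg}_G(\hat\eta).$$

Our lower bounds concern the following special case of Assumption 2.

**Assumption 3 (Policy choice with a design tradeoff).**

(i) $W(a,\theta)=\sum_g\pi_g^*a_g\theta_g$, with $a\in\{0,1\}^d$ and target shares $\pi^*_g>0$.

(ii) No design in $\mathcal H$ maximizes all $d$ coordinates at once.

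Part (i) is Objective III of You (2026), with effects measured net of cost. Part (ii) is necessary, because a design that is most precise in every stratum is optimal under every prior (You, 2026, Theorem 6). It holds for the budget constraints in both applications of that paper.

## 3 Estimating the Prior from Partial Reports

### 3.1 The Effective Number of Studies

Let $M_k(Q)=\int\theta^{\otimes k}dQ$ be the $k$th moment tensor, with Frobenius norm $\|\cdot\|$. Regard

$$\Gamma_k=\sum_{i=1}^nP_i^{\otimes k}$$

as an operator on symmetric tensors of order $k$, and let $\lambda_k$ be its smallest eigenvalue. For example, $\Gamma_1$ is the pooled precision matrix of a fixed-effects meta-analysis. Define

$$n_{\rm eff}=\min_{k\ge1}\{\lambda_k+k!\},\qquad k_*=\max\{k:k!\le n_{\rm eff}\}.$$

As $n_{\rm eff}\to\infty$, $k_*\sim\log n_{\rm eff}/\log\log n_{\rm eff}$. Hence $C^{k_*}=n_{\rm eff}^{o(1)}$ for every constant $C$.

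### 3.2 Two Estimators

Put $A_i=\Sigma_i^{-1/2}R_i$ and $X_i=\Sigma_i^{-1/2}\hat\psi_i$, so that $X_i\mid\theta_i\sim\mathcal N(A_i\theta_i,I)$.

**Moment estimator.** Define the Hermite tensor $\mathrm{He}_k(x)=\mathbb E(x+\sqrt{-1}\,Z)^{\otimes k}$, where $Z$ is standard normal. Let $k_0$ be the largest $k\ge1$ with $k!\le n_{\rm eff}/2$, or zero if there is none. For $1\le k\le k_0$ we have $\lambda_k\ge n_{\rm eff}/2$, and we set

$$\hat M_k=\Gamma_k^{-1}\sum_i(A_i')^{\otimes k}\mathrm{He}_k(X_i),\qquad \hat G^{M}\in\operatorname*{argmin}_{Q\in\mathcal G}\sum_{k=1}^{k_0}\frac{\|M_k(Q)-\hat M_k\|^2}{k!}.$$

**NPMLE.** Let $\hat G^{ML}$ maximize the likelihood of the reports over $\mathcal G$.

The EB designs $\hat\eta^M$ and $\hat\eta^{ML}$ maximize $U_Q$ at $Q=\hat G^M$ and $Q=\hat G^{ML}$, respectively.

## 4 Theoretical Analysis

Constants in this section depend only on $(d,b,\bar P,\mathcal H,W)$.

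### 4.1 Finite-Sample Regret Bounds

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, there is a constant $C$ such that, for every archive with $n\ge2$ and every $G\in\mathcal G$,*

$$\mathbb E_G\operatorname{Reg}_G(\hat\eta^M)\le\frac{C^{k_*}}{\sqrt{n_{\rm eff}}},\qquad \mathbb E_G\operatorname{Reg}_G(\hat\eta^{ML})\le\frac{C^{k_*}(\log n)^{(d+1)/2}}{\sqrt{n_{\rm eff}}}.$$

To see the logic, ignore factors exponential in $k$. An error in the $k$th moments enters the value of a design with weight $1/\sqrt{k!}$. The archive limits that error to $\sqrt{k!/\lambda_k}$, and bounded support limits it to one. Order $k$ therefore contributes about $(\lambda_k+k!)^{-1/2}$. The next theorem shows that no order can be avoided.

**Theorem 2 (Lower bound).** *Under Assumptions 1 and 3, there is a constant $C$ such that, for every archive and every $k\ge1$,*

$$\mathcal R_n\ge\frac{C^{-k}}{\sqrt{\lambda_k+k!}}.$$

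*In particular, $\mathcal R_n\ge C^{-k_*}n_{\rm eff}^{-1/2}$.*

A poorly estimated moment need not cause regret, since it might shift the values of all good designs equally. The proof constructs a prior with rare gains in two different strata, under which two distinct designs are tied. A perturbation along the least informative direction of $\Gamma_k$ then changes the value of one design and barely affects the other.

### 4.2 Consistency and Rate

The two theorems immediately give the following characterization.

**Corollary 1 (Exact exponent).** *Suppose Assumptions 1 and 3 hold. Along any sequence of archives, $\mathcal R_n\to0$ if and only if $\lambda_k\to\infty$ for every $k$, or equivalently $n_{\rm eff}\to\infty$. In that case*

$$\mathcal R_n=n_{\rm eff}^{-1/2+o(1)}.$$

**Remark 1 (Gaussian priors).** Under a Gaussian prior, $\hat M_1$ and $\hat M_2$ are root-$n$ consistent whenever $\lambda_1$ and $\lambda_2$ are of order $n$. Theorem 3 of You (2026) then gives regret $O_p(n^{-1/2})$. Example 1 below shows that the same archive can support no polynomial rate without the Gaussian restriction.

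## 5 Applications to Common Reporting Regimes

Assumptions 1 and 3 are maintained throughout this section. Constants may now also depend on the reporting model.

### 5.1 Partial Subgroup Tables

**Proposition 1 (Only complete tables affect the exponent).** *Suppose each $R_i$ selects a subset of coordinates. Suppose $n_c$ studies select all $d$ coordinates, and these satisfy $P_i\succeq\underline PI_d$ for a fixed $\underline P>0$. Then $\mathcal R_n=n_c^{-1/2+o(1)}$ as $n_c\to\infty$, whatever the number of incomplete tables.*

For scale, complete tables are available for 7 of the 64 overall-survival trials and 6 of the 79 STAR schools in You (2026).

### 5.2 ATE-Only Reports with Dispersed Shares

For the rest of this section, $R_i=\pi_i'$ is the vector of stratum shares in study $i$. The reported variances lie in a fixed compact subset of $(0,\infty)$. When shares are random they are independent of the effects, and $\mathcal R_n$ is computed conditional on them.

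**Theorem 3 (Dispersed shares).** *Let $\tilde\pi_i$ be i.i.d. with a density on the simplex. Fix a share vector $\bar\pi$ and $a\ge0$, and let $\pi_i=\bar\pi+(\log n)^{-a}(\tilde\pi_i-\bar\pi)$. Then*

$$\mathcal R_n=n^{-1/(2+4a)+o_p(1)}.$$

At $a=0$, one number per study gives the same exponent as complete tables. This conclusion is sensitive to the spread of the shares. Shrinking the spread by a power of $\log n$ produces every exponent between $0$ and $1/2$.

### 5.3 ATE-Only Reports from Populations That Differ in Few Ways

Put $D=d-1$. Suppose $\pi_i=\pi(z_i)$, where $z_i\in[-1,1]^r$ collects $r$ population characteristics and $1\le r<D$. The leading case is the multinomial logit

$$\pi_g(z)\propto\exp(\gamma_g+\beta_g'z),\qquad\beta_d=0.$$

Call the slopes *generic* if, for every $\varepsilon>0$, there is $c>0$ such that

$$\Big\|\sum_{g\le D}j_g\beta_g\Big\|\ge c\|j\|^{1-D/r-\varepsilon}\quad\text{for all }j\in\mathbb Z^D\setminus\{0\}.\tag{1}$$

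Lebesgue-almost every choice of slopes is generic (Appendix B.5).

**Theorem 4 (Few characteristics).**

*(i) If $\pi(\cdot)$ is real-analytic on a neighborhood of $[-1,1]^r$, then for all large $n$ and all $z_1,\dots,z_n$,*

$$\mathcal R_n\ge\exp\{-C(\log n)^{r/D}\log\log n\}.$$

*(ii) If $\pi(\cdot)$ is logit with generic slopes and the $z_i$ are i.i.d. with a density, then*

$$\mathcal R_n=\exp\{-(\log n)^{r/D+o_p(1)}\}.$$

*(iii) If in addition $r=1$, then*

$$\log\frac1{\mathcal R_n}=\frac{1+o_p(1)}{2D}\left(\frac{D\cdot D!}{2(D-1)}\right)^{1/D}(\log n)^{1/D}(\log\log n)^{1-1/D}.$$

The reason is a dimension count. There are about $k^D$ moments of order $k$. A polynomial with that many coefficients can vanish to order about $k^{D/r}$ at points of an $r$-dimensional family of shares. The corresponding combination of moments is then almost invisible in the archive.

In Theorem 3 and Theorem 4(ii)–(iii), $\log n=n_{\rm eff}^{o_p(1)}$. By Theorem 1, the NPMLE design attains each of these rates.

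**Example 1 (Three strata).** Let $z$ and $z'$ be independent and uniform on $[-1,1]$.

| Shares proportional to | Minimax regret |
|---|---|
| $(e^z,e^{z'},1)$ | $n^{-1/2+o_p(1)}$ |
| $(e^z,e^{\sqrt2z},1)$ | $\exp\{-(1+o_p(1))\sqrt{\log n\log\log n/8}\}$ |
| $(e^z,e^{2z},1)$ | bounded away from zero |

The first row follows from Theorem 3. In the second, (1) holds because $|j_1+\sqrt2j_2|\ge c/\|j\|$. There each fixed $\lambda_k$ is of order $n$, so every moment of $G$ is root-$n$ estimable. In the third, $\pi_1^2=\pi_2\pi_3$, so $\lambda_2=0$ and Theorem 2 applies.

## 6 Conclusion

For policy choice with bounded effects and bounded report precision, the exponent of minimax design regret is determined by an effective number of studies. That number can be computed before looking at any estimate. Near-root-$n$ regret survives ATE-only reporting when the shares have a fixed density, and no polynomial rate survives when they follow a lower-dimensional analytic family.

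Three questions remain. First, our lower bound is for policy choice, and quadratic loss may allow a better exponent. Second, we do not determine the factor $C^{k_*}$, which can matter in small archives. Third, we hold the number of strata fixed.

# Appendix

Positive constants $c,C$ may change from line to line. They never depend on $k$, $n$ or the realized archive. We write $\varphi$ for the standard normal density in any dimension and $\Phi$ for the standard normal distribution function. Hellinger distance is defined by $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

## A Preliminaries

**Polynomials.** A form of degree $k$ is $p(\xi)=\langle T,\xi^{\otimes k}\rangle$ with $T$ symmetric. Write $\|p\|=\|T\|$ and $p_i(\zeta)=p(A_i'\zeta)$. Then

$$\lambda_k=\min_{\|p\|=1}\sum_i\|p_i\|^2.\tag{A.1}$$

For any polynomial, let $|p|_1$ be the sum of its absolute coefficients. Forms satisfy $\|p\|\le|p|_1\le d^{k/2}\|p\|$. For degree at most $k$, $|p|_1$ and the supremum of $|p|$ on a fixed ball agree up to a factor $C^k$.

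We use the inequality of Brudnyi and Ganzburg (1973). If $E$ is a subset of positive measure of a convex body $V\subset\mathbb R^l$, and $p$ has degree at most $k$, then

$$\sup_V|p|\le(4l|V|/|E|)^k\sup_E|p|.\tag{A.2}$$

It follows that, for a fixed bounded random vector $\zeta$ with a density and $k\ge1$,

$$\mathbb E\,p(\zeta)^2\ge c^k|p|_1^2.\tag{A.3}$$

Indeed, within a ball containing the support, the set $\{p^2\le2\mathbb Ep(\zeta)^2\}$ has probability at least $1/2$. Its Lebesgue measure is therefore bounded below, and (A.2) applies.

**Hermite tensors.** For $e$ in a bounded set,

$$\mathbb E\,\mathrm{He}_k(e+Z)=e^{\otimes k},\qquad\mathbb E\|\mathrm{He}_k(e+Z)\|^2\le C^kk!.\tag{A.4}$$

The identity is standard. The inequality follows from Jensen's inequality and $\mathbb E\|Z\|^{2k}\le C^kk!$.

**Moments and the new experiment.** For a finite signed measure $\nu$ on $\Theta$, put

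$$F_0^\nu(y)=\int f_\eta(y\mid\theta)\,d\nu,\qquad F_g^\nu(y)=\int\theta_gf_\eta(y\mid\theta)\,d\nu,\quad g=1,\dots,d.$$

**Lemma A.1.** *If $\nu(\Theta)=0$, then for every $\eta\in\mathcal H$, every measurable $E$ and $0\le g\le d$,*

$$\Big(\int_E|F_g^\nu|\Big)^2\le\int_Ef_\eta(y\mid0)\,dy\cdot\sum_{j\ge1}\frac{C^j\|M_j(\nu)\|^2}{j!}.$$

*Proof.* With $J=\operatorname{diag}(\eta)$, Gaussian integration gives

$$\sum_{g=0}^d\int\frac{(F_g^\nu)^2}{f_\eta(y\mid0)}\,dy=\iint(1+\theta'\vartheta)e^{\theta'J\vartheta}\,\nu(d\theta)\,\nu(d\vartheta).$$

Expanding the exponential bounds this by $\sum_{j\ge0}\|J\|_{\rm op}^j(\|M_j(\nu)\|^2+\|M_{j+1}(\nu)\|^2)/j!$. Now use $M_0(\nu)=0$ and Cauchy–Schwarz. ∎

## B Proofs

### B.1 Proof of Theorem 1

For $Q\in\mathcal G$, let $\mathcal E(Q)=\sum_{k=1}^{k_0}\|M_k(Q-G)\|^2/k!$. Assumption 2 gives $|U_Q-U_G|\le C\sum_g\int|F_g^{Q-G}|$. We have $\|M_k(Q-G)\|\le2b^k$, $k_0\le k_*$ and $(k_0+1)!>n_{\rm eff}/2$. Lemma A.1 therefore yields

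$$\sup_{\mathcal H}|U_Q-U_G|^2\le C^{k_*}\{\mathcal E(Q)+1/n_{\rm eff}\}.\tag{B.1}$$

A maximizer of $U_Q$ has regret at most $2\sup_{\mathcal H}|U_Q-U_G|$. It remains to bound $\mathcal E$.

**Moment estimator.** By (A.4), $\hat M_k$ is unbiased, with covariance at most $C^kk!\,\Gamma_k^{-1}$. Its dimension is at most $d^k$, so $\mathbb E\|\hat M_k-M_k(G)\|^2\le C^kk!/\lambda_k$. The definition of $\hat G^M$ and the triangle inequality give

$$\mathbb E\,\mathcal E(\hat G^M)\le4\sum_{k=1}^{k_0}C^k/\lambda_k\le C^{k_*}/n_{\rm eff}.$$

**NPMLE.** Regret is bounded and $n_{\rm eff}\le\lambda_1+1\le Cn$, so we may assume $n$ is large. Let $f_{Q,i}$ be the density of $X_i$ under $Q$, and let $H^2(Q)=\sum_ih^2(f_{Q,i},f_{G,i})$. By (A.4) and Cauchy–Schwarz,

$$\lambda_k\|M_k(Q-G)\|^2\le\sum_i\Big\|\int\mathrm{He}_k\,(f_{Q,i}-f_{G,i})\Big\|^2\le C^kk!\,H^2(Q).$$

Thus $\mathcal E(Q)\le C^{k_*}H^2(Q)/n_{\rm eff}$. It suffices to show that $H^2(\hat G^{ML})\le C(\log n)^{d+1}$ with probability at least $1-C/n$.

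Choose $T=C\sqrt{\log n}$ so that $\Pr_Q(\|X_i\|>T)\le n^{-2}$ for all $Q$ and $i$. Let $l=\lceil\log n\rceil$. There is a set $\mathcal F\subset\mathcal G$ with $\log|\mathcal F|\le C(\log n)^{d+1}$ such that each $Q$ has a neighbor $Q'\in\mathcal F$ matching all its moments of order at most $2l$ to within $n^{-3}$.

Write $f_{Q,i}(x)=\varphi(x)\int e^{q(\theta)}dQ$, where $q(\theta)=x'A_i\theta-\|A_i\theta\|^2/2$. For $\|x\|\le T$, both $|q|_1$ and $\sup_\Theta|q|$ are at most $CT$. The polynomial $\sum_{j\le l}q^j/j!$ is within $n^{-3}$ of $e^q$ on $\Theta$, and its coefficient sum is at most $e^{CT}$. Since $e^q\ge e^{-CT}$, we get $|f_{Q,i}/f_{Q',i}-1|\le1/n$ on $\|x\|\le T$. In particular, $h^2(f_{Q,i},f_{Q',i})\le3/n$.

Outside an event of probability $1/n$, the neighbor of $\hat G^{ML}$ therefore has likelihood ratio at least $e^{-1}$ against $G$. For a fixed $Q'$, Markov's inequality applied to the square root of the likelihood ratio bounds the probability of this by $\exp\{1/2-H^2(Q')/2\}$. A union bound over $\mathcal F$ and the triangle inequality finish the proof. ∎

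### B.2 Proof of Theorem 2

Fix $k$. Take a minimizer $p$ in (A.1) and rescale it so that $|p|_1=1$. Then $\sum_i\|p_i\|^2\le\lambda_k$. Put $b_0=b/(3\sqrt d)$. Every measure below is supported in $[-3b_0,3b_0]^d\subset\Theta$.

Under Assumption 3,

$$U_\mu(\eta)=\sum_{g=1}^d\pi_g^*\int(F_g^\mu)_+\,dy.$$

We use this formula for all finite positive measures $\mu$ and normalize at the end.

**Step 1: a direction in which $p$ is not small.** The function $\Psi(w)=\max_{\mathcal H}w'\eta$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion almost everywhere. So for almost every $w$ there are a unique maximizer $\eta(w)$ and a finite $M>0$ with

$$\Psi(w+v)\le\Psi(w)+v'\eta(w)+M\|v\|^2\quad\text{for all }v.$$

For $\eta\in\mathcal H$, taking $v=(\eta-\eta(w))/(2M)$ gives $w'(\eta(w)-\eta)\ge\|\eta-\eta(w)\|^2/(4M)$.

Let $\bar\eta_g=\max_{\mathcal H}\eta_g$. By Assumption 3(ii), $\eta_g(w)<\bar\eta_g$ for some $g$. Put $w_g=u_g^2$ and $s_u^2(\eta)=\sum_gu_g^2\eta_g$. By countable subadditivity, after relabeling strata, there are $\kappa>0$ and a set $\mathcal U\subset[\kappa,b_0]^d$ of positive outer measure with the following property. For $u\in\mathcal U$, the maximizer $\eta^u$ of $s_u$ satisfies

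$$s_u^2(\eta^u)-s_u^2(\eta)\ge\kappa\|\eta-\eta^u\|^2\ \text{ on }\mathcal H,\qquad\eta_2^u\le\bar\eta_2-2\kappa.\tag{B.2}$$

Neither $\kappa$ nor $\mathcal U$ depends on $p$.

Let $\xi^u_g=u_g\eta_g^u$. For $u,\tilde u\in\mathcal U$, optimality gives $\sum_g(u_g^2-\tilde u_g^2)(\eta_g^u-\eta_g^{\tilde u})\ge0$. Substituting

$$u_g(\eta_g^u-\eta_g^{\tilde u})=(\xi_g^u-\xi_g^{\tilde u})-\eta_g^{\tilde u}(u_g-\tilde u_g)$$

yields $\|u-\tilde u\|\le C\|\xi^u-\xi^{\tilde u}\|$. Hence the closure of $\{\xi^u:u\in\mathcal U\}$ has positive measure. By (A.2), after changing the sign of $p$ if necessary, some $u\in\mathcal U$ has $p(\xi^u)\ge c^k$.

Fix this $u$. Write $\eta^*=\eta^u$, $\xi^*=\xi^u$ and $s_*=s_u(\eta^*)$. For a general design write $s=s_u(\eta)$ and $\xi=(u_g\eta_g)_g$. Cover $\mathcal H$ by the nonempty compact sets

$$\mathcal H_1=\{\eta\in\mathcal H:\eta_2\le\bar\eta_2-\kappa\},\qquad\mathcal H_2=\{\eta\in\mathcal H:\eta_2\ge\bar\eta_2-\kappa\}.$$

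Then $\eta^*\in\mathcal H_1$. On $\mathcal H_2$ we have $\|\eta-\eta^*\|\ge\kappa$ and $s^2\le s_*^2-\kappa^3$.

**Step 2: the perturbation.** Let $\rho_0$ be the $k$-fold convolution of the uniform law on $[-b_0/k,b_0/k]^d$. Each first partial derivative of that uniform law is a signed measure of total variation norm $k/b_0$. Placing one derivative on each factor shows that each $k$th partial derivative of $\rho_0$ has norm at most $(k/b_0)^k$.

Let $v=b_0(\xi_2^*,-\xi_1^*,0,\dots,0)/\|\xi^*\|$, so that $v'\xi^*=0$ and $v_1\ge c$. Let $\rho_v$ be $\rho_0$ translated by $v$. Define

$$\nu=c_k\,p(-\partial)(\rho_v-\rho_0),\qquad c_k=\tfrac12(b_0/k)^k.$$

Then $|\nu|(\Theta)\le1$, and all moments of $\nu$ of order below $k$ vanish. Lemma A.1 gives

$$\int_E|F_g^\nu|\le\frac{C^k}{\sqrt{k!}}\Big(\int_Ef_\eta(y\mid0)\,dy\Big)^{1/2}.\tag{B.3}$$

Put $\theta^0=(0,-2b_0,\dots,-2b_0)$ and $L=K\sqrt k$, where $K$ is a large constant. Define

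$$I(\eta)=\int_{\{\xi'(y-\theta^0)>L\}}F_1^\nu\,dy=\int\theta_1\Phi(-z)\,d\nu,\qquad z=\frac{L-\xi'(\theta-\theta^0)}{s}.$$

By the definition of $\nu$,

$$I(\eta)=c_k\int\Big[\theta_1\frac{p(\xi)}{s^k}\Phi^{(k)}(-z)+\frac{\partial_1p(\xi)}{s^{k-1}}\Phi^{(k-1)}(-z)\Big]\,d(\rho_v-\rho_0).\tag{B.4}$$

For $j\ge1$, $\Phi^{(j)}(-z)=\mathrm{He}_{j-1}(z)\varphi(z)$. The zeros of the monic polynomial $\mathrm{He}_j$ are symmetric and lie in $[-2\sqrt j,2\sqrt j]$. For large $K$ we have $z\ge4\sqrt k$ throughout $\Theta$ and the convex hull of $\mathcal H$. Hence $(z/2)^j\le\mathrm{He}_j(z)\le z^j$ for $j\le k$, and $\Phi(-z)\le\varphi(z)$.

At $\eta^*$, translation by $v$ leaves $z$ unchanged, so

$$I(\eta^*)=c_kv_1p(\xi^*)s_*^{-k}\int\Phi^{(k)}(-z)\,d\rho_0.$$

Since $z=L/s+O(1)$, we obtain, with constants independent of $K$,

$$I(\eta^*)\ge c^kc_kL^{k-1}e^{-L^2/(2s_*^2)-CL},\qquad|I(\eta)|\le C^kc_kL^{k-1}e^{-L^2/(2s^2)+CL}.$$

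On $\mathcal H_2$, $|I(\eta)|/I(\eta^*)\le C^k\exp(-cK^2k+CK\sqrt k)$. Fix $K$ so that this is at most $1/4$ for all $k\ge1$. From now on constants may depend on $K$. We have

$$I(\eta^*)\ge\frac{C^{-k}}{\sqrt{k!}},\qquad\sup_{\mathcal H_2}|I|\le\frac{I(\eta^*)}4,\qquad|I(\eta)-I(\eta^*)|\le\frac{C^k}{\sqrt{k!}}\|\eta-\eta^*\|.\tag{B.5}$$

The last bound follows by differentiating (B.4) in $\eta$, which gives a gradient of norm at most $C^kc_kL^{k+2}$.

**Step 3: two tied designs.** Let $m=e^{-Bk}$, where $B$ is a large constant to be chosen. The constants $c,C$ do not depend on $B$. Put $\theta^1=\theta^0+4b_0e_2$, where $e_2$ is the second unit vector, and $t=\sqrt{k!/(\lambda_k+k!)}$. For $q\in[0,1]$ define the positive measures

$$\mu_q^\pm=\delta_{\theta^0}+q\,\delta_{\theta^1}+m\big(\delta_{\theta^0-u}+e^{-2L}\delta_{\theta^0+u}\big)+m^2\big(|\nu|\pm t\nu\big).$$

Let $\bar U_q=(U_{\mu_q^+}+U_{\mu_q^-})/2$. The last term of $\mu_q^\pm$ changes any value by $O(m^2)$. We compute the contribution of the four atoms stratum by stratum, omitting the weights $\pi_g^*$.

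*Stratum 1.* Only $\theta^0\pm u$ have a nonzero first coordinate. Adoption is optimal when $\xi'(y-\theta^0)>L$, and the contribution is $mV(s)$, where

$$V(s)=u_1\{e^{-2L}\Phi(s-L/s)-\Phi(-s-L/s)\}.$$

Since $V'(s)=2u_1\varphi(s+L/s)\ge C^{-k}$, (B.2) gives

$$V(s_*)-V(s)\ge C^{-k}\|\eta-\eta^*\|^2.\tag{B.6}$$

*Stratum 2.* The atoms $\theta^0\pm u$ have negative second coordinates. The contribution is therefore nonnegative and lies between $T_q(\eta)-Cm$ and $T_q(\eta)$, where

$$T_q(\eta)=2b_0\,\mathbb E\big(qe^{\sigma Z-\sigma^2/2}-1\big)_+,\qquad\sigma^2=16b_0^2\eta_2.$$

This is increasing in $q$, and $T_0=0$.

*Other strata.* All four atoms have negative coordinates, so the contribution is zero.

Define $L_2>0$ by $L_2^2=32b_0^2(\bar\eta_2-\kappa/2)Bk$, and let $\bar q=e^{-L_2}$. Then

$$2b_0\Pr(\sigma Z>L_2+\sigma^2/2+1)\le T_{\bar q}(\eta)\le2b_0\Phi(\sigma/2-L_2/\sigma).$$

Gaussian tail bounds give $\log T_{\bar q}(\eta)=-Bk(\bar\eta_2-\kappa/2)/\eta_2+O(\sqrt{Bk})$. For large $B$, it follows that $T_{\bar q}\le me^{-cBk}$ on $\mathcal H_1$, while $T_{\bar q}\ge me^{cBk}$ where $\eta_2=\bar\eta_2$.

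The function $q\mapsto\max_{\mathcal H_1}\bar U_q-\max_{\mathcal H_2}\bar U_q$ is continuous. For large $B$ it is positive at $0$ by (B.6), and negative at $\bar q$ by the preceding bounds. Fix a zero $q\in(0,\bar q)$ and drop the subscript. Then $\bar U$ has global maximizers $\eta^1\in\mathcal H_1$ and $\eta^2\in\mathcal H_2$.

On $\mathcal H_1$, $\bar U=\pi_1^*mV(s)+O(me^{-cBk})$. Comparing $\eta^1$ with $\eta^*$ and using (B.6) gives

$$\|\eta^1-\eta^*\|\le C^ke^{-cBk}.\tag{B.7}$$

**Step 4: the perturbation breaks the tie.** Let $\ell=U_{\mu^+}-U_{\mu^-}$. Then

$$\ell(\eta)=2m^2t\sum_{g=1}^d\pi_g^*\int\chi_gF_g^\nu\,dy,$$

where $0\le\chi_g\le1$. Here $\chi_g=1$ where both $F_g^{\mu^\pm}$ are positive, and $\chi_g=0$ where both are negative.

On the ball $\|y\|\le c_0\sqrt{Bk}$, the likelihood ratio between any two points of $\Theta$ is at most $Ce^{L_2/2}$, provided the constant $c_0$ is small. For large $B$ and $g\ge2$, on this ball,

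$$F_g^{\mu^\pm}(y)\le f_\eta(y\mid\theta^0)\{-2b_0+C(\bar q+m^2)e^{L_2/2}\}<0,$$

so $\chi_g=0$. For $g=1$, on the same ball,

$$F_1^{\mu^\pm}(y)=mu_1f_\eta(y\mid\theta^0-u)\big\{e^{2(\xi'(y-\theta^0)-L)}-1+O(me^{L_2/2})\big\}.$$

Thus, within the ball and outside the slab $|\xi'(y-\theta^0)-L|\le\sqrt m$, $\chi_1$ is the indicator of $\{\xi'(y-\theta^0)>L\}$.

The slab and the complement of the ball have probability at most $Ce^{-cBk}$ under $f_\eta(\cdot\mid0)$. By (B.3), uniformly in $\eta$,

$$\Big|\frac{\ell(\eta)}{2m^2t}-\pi_1^*I(\eta)\Big|\le\frac{C^ke^{-cBk}}{\sqrt{k!}}.$$

Together with (B.5) and (B.7), this shows that for $B$ large, independently of $k$,

$$\ell(\eta^1)-\ell(\eta^2)\ge m^2t\pi_1^*I(\eta^*).$$

The measures $\mu^\pm$ have the same mass, which lies in $[1,5]$. Let $G^\pm$ be their normalizations. Since $\eta^1$ and $\eta^2$ maximize $\bar U$, every $\eta\in\mathcal H$ satisfies

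$$\begin{aligned}\operatorname{Reg}_{G^+}(\eta)+\operatorname{Reg}_{G^-}(\eta)&\ge\tfrac15\big\{U_{\mu^+}(\eta^1)+U_{\mu^-}(\eta^2)-2\max\bar U\big\}\\&=\tfrac1{10}\{\ell(\eta^1)-\ell(\eta^2)\}\ \ge\ \frac{m^2C^{-k}}{\sqrt{\lambda_k+k!}}.\end{aligned}\tag{B.8}$$

**Step 5: the archive cannot separate the two priors.** Under either prior, the density of $X_i$ is at least $\varphi(x-A_i\theta^0)/5$. The two densities differ in absolute value by at most

$$2m^2tc_k\Big|\int[p_i(-\partial)\varphi](x-A_i\theta)\,d(\rho_v-\rho_0)\Big|.$$

For a multi-index $\alpha$ with $|\alpha|=k$ and $e=A_i(\theta-\theta^0)$, completing the square and using (A.4) gives

$$\int\frac{[\partial^\alpha\varphi(x-A_i\theta)]^2}{\varphi(x-A_i\theta^0)}\,dx\le\exp(\|e\|^2)\,\mathbb E\|\mathrm{He}_k(e+Z)\|^2\le C^kk!.$$

Let $h_i$ be the Hellinger distance between the two laws of $X_i$. Minkowski's inequality and $c_k^2k!\le C^k/k!$ yield

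$$\sum_ih_i^2\le\frac{C^km^4t^2}{k!}\sum_i\|p_i\|^2\le C^km^4\le\frac14$$

for large $B$. The two laws of the archive are therefore within total variation distance $1/2$.

Integrate (B.8) against the minimum of their densities. For any rule, the sum of the two expected regrets is at least half the right side of (B.8). Since $m=e^{-Bk}$ with $B$ now fixed, the first claim follows. The second follows because a minimizer of $\lambda_k+k!$ satisfies $k\le k_*$. ∎

### B.3 Proof of Proposition 1

For $p(\xi)=\xi_1\cdots\xi_d$, every incomplete study has $p_i=0$. Hence $n_{\rm eff}\le\bar P^dn_c+d!$. Conversely, $\lambda_k\ge\underline P^kn_c$, and this is $n_c^{1+o(1)}$ uniformly over $k$ with $k!\le n_c$. Thus $n_{\rm eff}=n_c^{1+o(1)}$, and Corollary 1 applies. ∎

### B.4 Proof of Theorem 3

Under ATE-only reporting, $\sum_i\|p_i\|^2$ and $\sum_ip(\pi_i)^2$ agree up to a factor $C^k$. For i.i.d. shares, let $\tau_k=\min_{\|p\|=1}\mathbb E\,p(\pi_i)^2$, the minimum being over forms of degree $k$.

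**Lemma B.1.** *Fix $t>0$, and let $K_n=o(\log n)$ be integers. If $n\tau_k\ge n^t$ for all $1\le k\le K_n$, then with probability tending to one, $n_{\rm eff}\ge\min\{n^{t-o(1)},(K_n+1)!\}$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite matrices of dimension $l$ and norm at most one, whose mean has smallest eigenvalue $\mu$. Its smallest eigenvalue is below $\mu/2$ with probability at most $le^{-\mu/8}$.

Apply this to $\sum_i\pi_i^{\otimes k}(\pi_i^{\otimes k})'$ on symmetric tensors, where $l\le d^k$ and $\mu=n\tau_k$. A union bound gives $\lambda_k\ge c^kn^t=n^{t-o(1)}$ for all $k\le K_n$. For larger $k$, use $k!\ge(K_n+1)!$. ∎

Let $\delta=(\log n)^{-a}$. Let $S_\delta$ be the linear map that fixes $\bar\pi$ and multiplies vectors with coordinate sum zero by $\delta$. Then $\pi_i=S_\delta\tilde\pi_i$ and $\|p\circ S_\delta\|\ge(c\delta)^k\|p\|$.

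By homogeneity and (A.2), the supremum of a form on the simplex is at least $c^k$ times its norm. Applying (A.3) in coordinates on the simplex gives $\tau_k\ge(c\delta)^{2k}$. Conversely, taking $p(\xi)=(v'\xi)^k$ for a unit vector $v\perp\bar\pi$ gives $\lambda_k\le n(C\delta)^{2k}$.

At $k=\lfloor t\log n/\log\log n\rfloor$, we have $k!=n^{t+o(1)}$ and $n(C\delta)^{2k}=n^{1-2at+o(1)}$. Choosing $t=1/(1+2a)$ gives $n_{\rm eff}\le n^{1/(1+2a)+o(1)}$. For any smaller $t>0$ we have $1-2at>t$, so Lemma B.1 gives $n_{\rm eff}\ge n^{t-o(1)}$ with probability tending to one. Corollary 1 completes the proof. ∎

### B.5 Proof of Theorem 4

Let $N_k=\binom{k+D}{D}\sim k^D/D!$ be the dimension of the space of forms of degree $k$.

**Part (i).** Cover $[-1,1]^r$ by finitely many cubes, say $J$. Choose them so that $\pi$ extends to a bounded holomorphic map on each concentric polydisc of twice the radius.

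Requiring $p\circ\pi$ to vanish to order $m$ at every center imposes at most $Jm^r$ linear conditions. A form with $\|p\|=1$ therefore exists for $m=\lfloor ck^{D/r}\rfloor$. The Schwarz lemma gives $|p\circ\pi|\le C^k2^{-m}$ on $[-1,1]^r$, so $\lambda_k\le nC^k4^{-m}$.

Since $D/r>1$, we get $\lambda_k\le1$ at $k=\lceil C'(\log n)^{r/D}\rceil$ for a large constant $C'$. Theorem 2 gives the claim.

**Almost all slopes are generic.** Within a bounded set, the slopes with $\|\sum_gj_g\beta_g\|<\|j\|^{1-D/r-\varepsilon}$ have measure $O(\|j\|^{-D-r\varepsilon})$. This is summable over $j\in\mathbb Z^D\setminus\{0\}$. Exact integer relations occur on a null set. The Borel–Cantelli lemma, applied for rational $\varepsilon$, gives (1).

**An estimate for exponential sums.** For logit shares, $p(\pi(z))$ equals

$$S(z)=\sum_{|\alpha|=k}c_\alpha e^{k\omega_\alpha'z},\qquad\omega_\alpha=\frac1k\sum_g\alpha_g\beta_g,$$

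times a factor between $C^{-k}$ and $C^k$. Normalize $\max_\alpha|c_\alpha|=1$, with the maximum attained at $\alpha_0$. Then $C^{-k}\le\|p\|\le C^k$.

Fix $0<\varepsilon<D/r-1$. The points $\omega_\alpha$ lie in a fixed bounded set. By (1), they are separated by at least $\delta=ck^{-D/r-\varepsilon}$.

Suppose that, for some integer $m\ge ck^{D/r}$, there is a polynomial $q$ of degree at most $m$ with

$$q(\omega_{\alpha_0})=1,\qquad\sum_{\alpha\ne\alpha_0}|q(\omega_\alpha)|\le\tfrac12,\qquad|q|_1\le C^mk^{\varepsilon m}.\tag{B.9}$$

Then $|\sum_\alpha c_\alpha q(\omega_\alpha)|\ge1/2$. So some multi-index $j$ with $|j|\le m$ has $|\sum_\alpha c_\alpha\omega_\alpha^j|\ge1/(2|q|_1)$. The coefficient of $z^j$ in $S$ is this sum times $k^{|j|}/j!$. For large $k$ we have $m\ge k$, so this multiplier is at least $(k/m)^m$.

By (A.3), the Taylor polynomial of $S$ of degree $2m$ has $L^2$ norm at least $C^{-m}k^{-\varepsilon m}(k/m)^m$ under the law of $z_i$. The remainder is at most

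$$N_k\sum_{l>2m}(Ck)^l/l!\le(Ck/m)^{2m}.$$

It is negligible because $k^{1+\varepsilon}/m\to0$. Hence, if (B.9) can be met for each $\alpha_0$, then for large $k$,

$$\log(1/\tau_k)\le2m\{\log(m/k)+\varepsilon\log k+C\}.\tag{B.10}$$

Each fixed $\tau_k$ is positive, because distinct exponentials are linearly independent and $z_i$ has a density.

**Part (ii).** Let $\Delta\ge1$ bound the diameter of the points $\omega_\alpha$, and let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$. Take

$$q(\omega)=\frac{\mathsf T_l\big(1+(\delta^2-\|\omega-\omega_{\alpha_0}\|^2)/\Delta^2\big)}{\mathsf T_l(1+\delta^2/\Delta^2)}.$$

At $\omega_\alpha\ne\omega_{\alpha_0}$ the numerator is at most one in absolute value. The denominator is at least $(1+\delta/\Delta)^l/2$. Thus (B.9) holds with $l=\lceil C\delta^{-1}\log(4N_k)\rceil$ and $m=2l$. By (B.10), $\log(1/\tau_k)\le k^{D/r+2\varepsilon}$ for large $k$.

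Apply Lemma B.1 with $t=1/2$ and $K_n=\lfloor(\tfrac12\log n)^{1/(D/r+2\varepsilon)}\rfloor$. It gives $\log n_{\rm eff}\ge K_n$ with probability tending to one. Since $\varepsilon$ can be arbitrarily small, Corollary 1 and part (i) give the result.

**Part (iii).** Let $r=1$ and $m=N_k-1$. Use the Lagrange polynomial

$$q(\omega)=\prod_{\alpha\ne\alpha_0}\frac{\omega-\omega_\alpha}{\omega_{\alpha_0}-\omega_\alpha}.$$

If $l$ of the points lie to the left of $\omega_{\alpha_0}$, the absolute denominator is at least

$$\delta^ml!\,(m-l)!\ge(\delta/2)^mm!\ge(ck^{-\varepsilon})^m.$$

So (B.9) holds. Put $\Lambda=2(D-1)/D!$. Since $\varepsilon$ is arbitrary, (B.10) gives

$$\tau_k\ge\exp\{-(\Lambda+o(1))k^D\log k\}.$$

For the converse, choose the $N_k$ coefficients so that $S$ vanishes to order $m$ at zero. Then $|S|\le N_k\sum_{l\ge m}(Ck)^l/l!\le(Ck/m)^m$ on $[-1,1]$, and

$$\lambda_k\le n\exp\{-(\Lambda+o(1))k^D\log k\}.$$

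Let $k_n=\{D\log n/(\Lambda\log\log n)\}^{1/D}$, so that $\Lambda k_n^D\log k_n\sim\log n$. Fix $\epsilon\in(0,1)$. At $k=\lceil(1+\epsilon)k_n\rceil$ we have $\lambda_k\le1$ for large $n$. Lemma B.1 applies with $K_n=\lfloor(1-\epsilon)k_n\rfloor$ and some $t>0$. Letting $\epsilon\downarrow0$,

$$\log n_{\rm eff}=(1+o_p(1))\,k_n\log k_n=(1+o_p(1))\,\frac{k_n\log\log n}{D}.$$

By Corollary 1, $\log(1/\mathcal R_n)$ is asymptotically half of this, which is the stated expression. ∎
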